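# On the Exact Smoothness of Bounded Dirichlet Means Given the Jumps

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $P$ be a Dirichlet process and $g$ a bounded real function. Given the jump sizes of $P$, the law of $\int g\,\mathrm{d}P$ is a random infinite convolution. For every value of the prior strength we compute the critical smoothness index of this law in $L^q$, for $1\le q\le\infty$, and the critical decay rate of its Fourier transform in $L^p$, for $0<p\le\infty$. These include the exact Hölder, Sobolev and Fourier decay exponents. The Hölder exponent has three phases, governed by the heaviest atom of the base distribution of $g$, by square root cancellation, and by a few exceptional frequencies. The formulae extend to weights generated by i.i.d. contractions, under a bounded density condition and logarithmic moment conditions. They therefore also cover Bernoulli convolutions with uniformly distributed random contraction ratios.

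KEY WORDS: *Besov space, Dirichlet process, Fourier decay, freezing transition, Hölder exponent, jump sizes, random Bernoulli convolution, random means.*

## 1. Introduction and summary

The law of a random mean $\theta=\int g\,\mathrm{d}P$ of the Dirichlet process of Ferguson (1973) has been well understood since Cifarelli and Regazzini (1990). That law is an average over both the jump sizes $\gamma_1,\gamma_2,\ldots$ and their locations. Hjort and Ongaro (2003, Sections 6.1 and 7.1) separate the two by conditioning on the jumps. When the base distribution of $g$ is stable, they find that the conditional law is again stable, with a scale given by a power sum of the jumps. Outside the stable family the conditional law is far more delicate. Even for $\theta=P(A)$ it may be singular or have many derivatives, depending on the prior strength $a$. Our aim is to determine exactly how smooth it is, for every bounded $g$.

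The closest earlier results come from fractal geometry. Following a question of Arratia (1998), Peres, Simon and Solomyak (2006) studied fair coin sums of the points of a scale invariant Poisson process. They proved that the conditional law has a square integrable density for $a>1/\log2$ and a continuous one for $a>2/\log2$, and noted that the proof adapts to Poisson–Dirichlet weights. Baker, Koivusalo, Troscheit and Zhang (2025) considered Bernoulli convolutions with independent uniform contraction ratios. They showed that the Fourier transform is integrable when the geometric mean ratio exceeds $2/\pi$, and that it always decays at some polynomial rate. These regularity estimates are one-sided, and we know of no earlier determination of the exponents themselves.

We find the exponents in all of these models. As an example, let $P_0(A)=\frac12$, where $P_0$ is the base measure. For $1/\log2<a\le1/(1-\log2)$ the conditional density of $P(A)$ has critical Hölder exponent $\frac12(a\log2-1)$. For larger $a$ the exponent is strictly greater than this, and equals

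$$\max_{p>0}\ \frac1p\Big\{a\log\frac{\sqrt\pi\,\Gamma(1+p/2)}{\Gamma((1+p)/2)}-1\Big\}.$$

The change occurs when the second moment of the Fourier transform becomes dominated by values too rare to appear in a typical realisation. For unequal probabilities the smooth range contains a third phase. As by-products, the signs of our exponents answer threshold questions raised in both papers above.

Several of the ideas have precedents. The second moment calculation goes back to Kahane and Salem (1958), and adding one random generator at a time to Erdős and Rényi (1965). The change just described is the freezing of the random energy model (Derrida, 1981), and our three phases parallel those of Derrida, Evans and Speer (1993) for polymers with complex weights. Those models have independent randomness on different branches of a tree. Here the exponentially many branches at level $n$ all share the same $n$ random weights. We replace independence by two estimates on the effect of a single jump, one for functions that are sparse in space and one for functions that are spread out in frequency. They are related in spirit to the localisation criteria of Carmona and Hu (2002).

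Section 2 sets up the model and states the theorem. The single jump estimates are proved in Section 3 and iterated in Section 4, and Section 5 assembles the proof. Explicit cases are worked out in Section 6, and Section 7 comments on the scope of the results.

## 2. The conditional law and its exponents

*2.1. The random convolution.* Let $P$ be a Dirichlet process with parameter $aP_0$, where $P_0$ has no atoms. By Sethuraman (1994) we may write $P=\sum_j\gamma_j\delta(\xi_j)$, with $\gamma_j=B_j\prod_{i<j}(1-B_i)$. Here the $B_j$ are Beta$(1,a)$, the $\xi_j$ have law $P_0$, and all are independent. Thus $\theta=\sum_j\gamma_jY_j$, where the $Y_j=g(\xi_j)$ are i.i.d. with a law $F$ of bounded support. Write $\varphi$ for the characteristic function of $F$. The conditional law $\mu$ of $\theta$ given the jumps has Fourier transform

$$\widehat\mu(t)=\int e^{itx}\mu(\mathrm{d}x)=\prod_{j=1}^\infty\varphi(\gamma_jt).\tag{2.1}$$

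We work throughout with the more general weights

$$\gamma_j=u_jR_j,\qquad R_j=r_1\cdots r_j,\qquad R_0=1,\tag{2.2}$$

under the following assumption.

(A) *The pairs $(r_j,u_j)$ are independent copies of a pair $(r,u)$ with $0<r<1$ and $u>0$. The variable $u$ has a bounded density, $\mathrm{E}\log^+u<\infty$, and $\mathrm{E}\log(1/r)=1/a<\infty$.*

The components $r$ and $u$ may be dependent. The Dirichlet case is $r=1-B_1$ and $u=B_1/(1-B_1)$, where $u$ has density $a(1+u)^{-a-1}$. Under (A) we have $R_n=e^{-n/a+o(n)}$ and $\sum_j\gamma_j<\infty$ a.s., so $\mu$ has compact support.

*2.2. Two scales of exponents.* Fix a smooth $\vartheta\ge0$, supported in $\frac12\le|t|\le2$, with $\sum_{k\in\mathbf Z}\vartheta(2^{-k}t)=1$ for $t\ne0$. For $k\ge1$ let $\Delta_k\mu$ be the function with Fourier transform $\vartheta(2^{-k}t)\widehat\mu(t)$. For $1\le q\le\infty$ and $0<p\le\infty$ define

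$$s(q)=\liminf_{k\to\infty}\frac{-\log_2\|\Delta_k\mu\|_q}{k},\qquad d(p)=\liminf_{k\to\infty}\frac{-\log_2\|\widehat{\Delta_k\mu}\|_p}{k}.$$

Then $s(q)$ is the supremum of those $s$ for which $\mu$ lies in the Besov space $B^s_{q,\infty}$; see Triebel (1983). In particular $s(2)$ is the critical Sobolev exponent. When positive, $s(\infty)$ is the critical Hölder exponent of the density, values above one referring to its derivatives. Finally, $d(\infty)$ is the supremum of those $s$ for which $\widehat\mu(t)=O(|t|^{-s})$.

Write $q'$ for the exponent conjugate to $q$. The following facts hold for any compactly supported probability measure.

- (E1) $s(q)$ is concave in $1/q$, and $d(p)$ is concave in $1/p$.
- (E2) $s(2)=d(2)$, $s(1)\le d(\infty)$, and $s(q)\ge d(q')$ for $q\ge2$.
- (E3) $s(q)$ is nonincreasing and $s(q)-1/q$ is nondecreasing in $q$. In particular $s$ is continuous in $1/q$.
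- (E4) $d(p)$ is nondecreasing in $p$.

Here (E1) is Hölder's inequality, and (E2) comes from the Plancherel and Hausdorff–Young theorems. The first part of (E3) is Hölder's inequality on a fixed interval, outside which $\Delta_k\mu$ decays faster than any power of $2^k(1+|x|)$. The second part is Bernstein's inequality. For (E4), take a Schwartz function $\zeta$ of exponential type with $\zeta(0)=1$. Nikolskii's inequality (Triebel, 1983, Section 1.3) gives $|\widehat\mu(t)|\le C\|\widehat\mu(t+\cdot)\zeta\|_p$ for every $p>0$. Hence $d(\infty)\ge d(p)$, and (E1) yields monotonicity.

Let $D_T\nu$ denote the image of a measure $\nu$ under $x\mapsto Tx$. A *test function* is a Schwartz function whose Fourier transform is supported in $\frac18\le|t|\le8$. We use two kinds of norms (quasi-norms if $p<1$), each with a scaling index $\alpha$:

$$\|h\|=\|h\|_q,\quad\alpha=1-1/q,\qquad\text{or}\qquad\|h\|=\|\widehat h\|_p,\quad\alpha=1/p.$$

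In either case, for a test function $h$, real $s$ and $T\ge16$,

$$\|h*D_T\mu\|\le C_{h,s}\,T^{-s-\alpha}\sup_{k\ge1}2^{ks}\|\Delta_k\mu\|.\tag{2.3}$$

This follows by rescaling, since only boundedly many $\Delta_k\mu$ contribute. Conversely, fix a test function $\psi$ with $\widehat\psi=1$ on $\frac14\le|t|\le4$. Then

$$\|\Delta_k\mu\|\le CT^{\alpha}\|\psi*D_T\mu\|\qquad\text{for }2^k\le T\le2^{k+1}.\tag{2.4}$$

In particular, dilations do not change the exponents.

For the measure (2.1) *each exponent is a.s. constant*. Indeed, $\mu=D_{r_1}(D_{u_1}F*\mu')$, where $\mu'$ is built from the pairs with $j\ge2$. Convolution with a probability measure cannot lower an exponent, and $\mu'$ has the same law as $\mu$. So the two exponents agree a.s. Iterating, we may apply Kolmogorov's zero–one law.

*2.3. The relevant features of $F$.* Let $w_1\ge w_2\ge\cdots$ be the masses of the atoms of $F$, and let $\|w\|_q$ be the $\ell^q$ norm of this sequence. We also need the distribution of $|\varphi|$ at a typical high frequency.

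LEMMA 2.1. *There is a random variable $Z\in[0,1]$ such that $|\varphi(ut)|\to_dZ$ as $|t|\to\infty$, for every random variable $u$ with a density. It satisfies $\mathrm{E}Z^2=\sum_iw_i^2$. If $F$ has an atom, then $Z>0$ a.s.*

PROOF. Let $S=Y_1+\cdots+Y_m-Y_{m+1}-\cdots-Y_{2m}$ be independent of $u$. By the Riemann–Lebesgue lemma and dominated convergence,

$$\mathrm{E}|\varphi(ut)|^{2m}=\mathrm{E}e^{ituS}\to\Pr\{S=0\}.$$

This proves the first two claims. Taking $u$ uniform on $(0,1)$, we see that the last claim follows if

$$\sup_t\mathrm{Leb}\{x\in[0,1]:|\varphi(t+x)|<\eta\}\to0\quad\text{as }\eta\to0.$$

Suppose this fails along $t_n$ and $\eta_n\to0$. Along a subsequence, $e^{it_ny}$ converges weakly in $L^2(F)$ to a function $\chi$, which has modulus one at each atom. Then $\varphi(t_n+x)$ converges pointwise to $\int e^{ixy}\chi(y)F(\mathrm{d}y)$. This is a nonzero entire function, yet it vanishes on a set of positive measure, which is impossible. ■

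Suppose $F$ has an atom. With $\|Z\|_p=(\mathrm{E}Z^p)^{1/p}$, put

$$\sigma(q)=-a\log\|w\|_q-1+\frac1q,\qquad\kappa(p)=-a\log\|Z\|_p-\frac1p,\tag{2.5}$$

for $1\le q\le\infty$ and $0<p\le\infty$. As functions of $1/q$ and $1/p$ these are continuous, concave, and smooth in the interior of their domains. Note that $\sigma(2)=\kappa(2)$.

Lemma 2.1 gives $\mathrm{E}Z^p\to1$, and hence $\kappa(p)\to-\infty$, as $p\to0$. Thus $\kappa$ has a smallest maximiser $p_c\in(0,\infty]$, and is strictly increasing on $(0,p_c]$. To locate $p_c$ one may use

$$\kappa'(p)=\frac{1-aI(p)}{p^2},\qquad I(p)=\mathrm{E}\Big[\frac{Z^p}{\mathrm{E}Z^p}\log\frac{Z^p}{\mathrm{E}Z^p}\Big].\tag{2.6}$$

*2.4. The main result.* All the exponents can be expressed through $\sigma$ and $\kappa$.

THEOREM 2.1. *Let $F$ have bounded support, and let the weights (2.2) satisfy (A), as the Dirichlet jumps do. If $F$ has no atoms, then $\mu$ a.s. has a $C^\infty$ density. Otherwise, almost surely,*

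$$d(p)=\kappa(\min\{p,p_c\})\qquad\text{for }0<p\le\infty.\tag{2.7}$$

*For $2\le q\le\infty$,*

$$s(q)=\begin{cases}d(2)&\text{if }q'\ge p_c,\\ \min\{d(2),\sigma(q)\}&\text{if }q'<p_c,\end{cases}\tag{2.8}$$

*and for $1\le q\le2$,*

$$s(q)=\max\Big\{d(2),\ \max_{q\le b\le2}\sigma(b)\Big\}.\tag{2.9}$$

The proof takes up Sections 3–5.

## 3. The effect of a single jump

We study the map $h\mapsto h*D_{uL}F$, where $h$ and $L>0$ are fixed and $u$ is as in (A). The positive constants $C$ and $c$ below depend on neither $h$ nor $L$.

The following partition is used twice. Given $q>1$ and $\eta>0$, make each atom of $F$ of mass at least $\varepsilon$ a singleton cell. Cut the rest of the line into finitely many Borel cells of mass at most $2\varepsilon$. The $q$th powers of these latter masses sum to at most $(2\varepsilon)^{q-1}$. So for small $\varepsilon$ the singleton masses have $\ell^q$ norm at least $\|w\|_q-\eta$, and the other masses have $\ell^q$ norm at most $\eta$. We call this a *$(q,\eta)$-partition*.

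*3.1. Sparse functions.* If $h$ lives essentially on a set of measure much less than $L$, its random translates hardly overlap.

LEMMA 3.1. *Let $1<b<q<\infty$, $\delta=1/b-1/q$ and $\varepsilon>0$. For every nonzero test function $h$ and every $L>0$,*

$$\Pr\Big\{\Big|\frac{\|h*D_{uL}F\|_q}{\|h\|_q}-\|w\|_q\Big|>\varepsilon\Big\}\le C\Big(L^{-\delta}\frac{\|h\|_b}{\|h\|_q}\Big)^c.$$

PROOF. Assume $\|h\|_q=1$, and let $\eta$ be small in terms of $\varepsilon$ and $q$. Define $\lambda$ by $\lambda^{q-b}\|h\|_b^b=\eta^q$. Put $S=\{|h|>\lambda\}$ and $v=hI_S$. Writing $|S|$ for Lebesgue measure, we have

$$\|h-v\|_q\le\eta,\qquad|S|\le\lambda^{-q}=C\|h\|_b^{1/\delta}.\tag{3.1}$$

Take a $(q,\eta)$-partition and shrink its non-singleton cells to compact sets, losing total mass at most $\eta$. The cells are now at positive distances from each other. Let $Q_1,\ldots,Q_m$ be the restrictions of $F$ to them, and put $v_l=v*D_{uL}Q_l$. Then

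$$\Big\|h*D_{uL}F-\sum_lv_l\Big\|_q\le2\eta.$$

Also $\|v_l\|_q\le Q_l(\mathbf R)\|v\|_q$, with equality for singletons. Hence $(\sum_l\|v_l\|_q^q)^{1/q}$ is within $2\eta$ of $\|w\|_q$.

For complex $z_1,\ldots,z_m$, comparison of both sums with their largest term gives

$$\Big|\,\Big|\sum_lz_l\Big|^q-\sum_l|z_l|^q\Big|\le C\sum_{l\ne k}|z_l|^{q-1}|z_k|.$$

By Markov's inequality and (3.1), it therefore suffices to prove

$$\mathrm{E}\int|v_l|^{q-1}|v_k|\,\mathrm{d}x\le C(|S|/L)^{\min\{1,q-1\}}\qquad\text{for }l\ne k.\tag{3.2}$$

If $y$ and $y'$ lie in different cells, then $uL(y-y')$ has density at most $C/L$. So for nonnegative $f_1$ and $f_2$,

$$\mathrm{E}\int(f_1*D_{uL}Q_l)(f_2*D_{uL}Q_k)\,\mathrm{d}x\le CL^{-1}\|f_1\|_1\|f_2\|_1.\tag{3.3}$$

Hölder's inequality gives $\|v\|_1\le|S|^{1-1/q}$ and $\int|v|^{q-1}\le|S|^{1/q}$.

When $q\ge2$, Jensen's inequality gives $|v_l|^{q-1}\le|v|^{q-1}*D_{uL}Q_l$, and (3.2) follows from (3.3). When $q<2$, use instead

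$$\int|v_l|^{q-1}|v_k|\le\Big(\int|v_l||v_k|\Big)^{q-1}\|v\|_1^{2-q}.$$

By (3.3) and concavity, the mean of the right side is at most $CL^{1-q}\|v\|_1^q\le C(|S|/L)^{q-1}$. ■

*3.2. Functions with a spread out spectrum.* If $\widehat h$ is spread over many windows of length $1/L$, the values of $|\varphi(uLt)|$ average out.

LEMMA 3.2. *Let $0<p<b\le2p$, $\delta=1/p-1/b$ and $\varepsilon>0$. For every nonzero test function $h$ and every $L>0$,*

$$\Pr\Big\{\Big|\frac{\|\widehat h\,\varphi(uL\,\cdot)\|_p}{\|\widehat h\|_p}-\|Z\|_p\Big|>\varepsilon\Big\}\le C\Big(L^{-\delta}\frac{\|\widehat h\|_b}{\|\widehat h\|_p}\Big)^p.$$

PROOF. Let $f$ be the probability density $|\widehat h|^p/\|\widehat h\|_p^p$. We compare $X=\int|\varphi(uLt)|^pf(t)\,\mathrm{d}t$ with $\mathrm{E}Z^p$.

Choose a polynomial $H$ with $|H(z^2)-z^p|\le\eta$ on $[0,1]$. Then $H(|\varphi|^2)$ is the Fourier transform of a finite signed measure $\nu$. The proof of Lemma 2.1 shows that $\nu\{0\}=\mathrm{E}H(Z^2)$. Choose $y_0>0$ with $|\nu|\{0<|y|<y_0\}\le\eta$. Then

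$$|X-\mathrm{E}Z^p|\le3\eta+\int_{|y|\ge y_0}|\widehat f(uLy)|\,|\nu|(\mathrm{d}y).$$

Put $\beta=b/p\in(1,2]$. For $|y|\ge y_0$ the variable $uLy$ has density at most $C/L$. The Hölder and Hausdorff–Young inequalities give

$$\mathrm{E}|\widehat f(uLy)|\le CL^{-1/\beta'}\|\widehat f\|_{\beta'}\le CL^{-1/\beta'}\|f\|_\beta=C\big(L^{-\delta}\|\widehat h\|_b/\|\widehat h\|_p\big)^p.$$

Markov's inequality now bounds $\Pr\{|X-\mathrm{E}Z^p|>4\eta\}$ as required. For small $\eta$ the lemma follows from the uniform continuity of $x^{1/p}$ on $[0,1]$. ■

## 4. The effect of many jumps

We add the jumps one at a time, from the finest scale upwards. Given a nonzero test function $h_0$ and $K\ge16$, define a chain by

$$L_0=K,\qquad L_n=L_{n-1}/r_n,\qquad h_n=h_{n-1}*D_{u_nL_{n-1}}F.\tag{4.1}$$

Each $h_n$ is a test function, and it is nonzero because $\varphi$ is entire. Moreover $L_n\ge K$, and $u_n$ is independent of the chain up to time $n-1$.

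*4.1. Moment bounds.* It is essential for Section 4.3 that the following bounds are uniform in $K$.

LEMMA 4.1. *Fix $\varepsilon>0$ and an exponent $p$ or $b$ as below. There are $K_0\ge16$ and $C$ such that, for all $K\ge K_0$, all $h_0$ and all $n$,*

$$\mathrm{E}\|\widehat h_n\|_p^p\le(\|Z\|_p+\varepsilon)^{pn}\|\widehat h_0\|_p^p\qquad(0<p<\infty),\tag{4.2}$$

$$\mathrm{E}\|h_n\|_b^{b'}\le C(\|Z\|_{b'}+\varepsilon)^{b'n}\|\widehat h_0\|_{b'}^{b'}\qquad(2\le b<\infty),\tag{4.3}$$

$$\mathrm{E}\|h_n\|_b^b\le C(\|w\|_b+\varepsilon)^{bn}\|h_0\|_b^b\qquad(1<b\le2).\tag{4.4}$$

PROOF. By Lemma 2.1 we can choose $K_0$ so that $\mathrm{E}|\varphi(ut)|^p\le(\|Z\|_p+\varepsilon)^p$ for $|t|\ge K_0/8$. Successive conditioning gives (4.2), and the Hausdorff–Young inequality then gives (4.3).

For (4.4), take a $(b,\eta)$-partition and write $F=\sum_{l=1}^mm_lF_l$, where the $F_l$ are probability measures on disjoint cells. Then $(\sum_lm_l^b)^{1/b}\le\|w\|_b+\eta$. As in Lemma 2.1, the mean of $\widehat F_l(ut)\overline{\widehat F_k(ut)}$ tends to zero for $l\ne k$. Thus, for large $K_0$ and all complex $z_l$,

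$$\mathrm{E}\Big|\sum_lz_l\widehat F_l(ut)\Big|^2\le(1+\eta)\sum_l|z_l|^2\qquad\text{for }|t|\ge K_0/16.\tag{4.5}$$

Choose a Schwartz function $\psi_1$ whose transform equals one on $\frac18\le|t|\le8$ and vanishes on $|t|\le\frac1{16}$. For a family of functions $f_\ell$ indexed by words $\ell=(l_1,\ldots,l_n)$, define

$$\Lambda f=\sum_\ell\psi_1*f_\ell*D_{u_1L_0}F_{l_1}*\cdots*D_{u_nL_{n-1}}F_{l_n}.$$

Regard $\Lambda$ as a linear map from $L^b(\{1,\ldots,m\}^n\times\mathbf R)$ to $L^b(\Pr\otimes\mathrm{Leb})$. For $b=1$ its norm is at most $\|\psi_1\|_1$. For $b=2$, use Plancherel's theorem and apply (4.5) conditionally to $u_n,u_{n-1},\ldots,u_1$ in turn. This bounds the norm by $\|\psi_1\|_1(1+\eta)^{n/2}$. By the Riesz–Thorin theorem the latter bound holds for all $1\le b\le2$.

With $f_\ell=m_{l_1}\cdots m_{l_n}h_0$ we have $\Lambda f=h_n$. Taking $\eta$ small proves (4.4). ■

*4.2. Lower bounds for the exponents.* The moment bounds and the upper half of Lemma 3.1 give the following.

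PROPOSITION 4.1. *If $F$ has no atoms, then $d(p)=\infty$ for every $p$. Otherwise:*

- *(i) $d(p)\ge\kappa(p)$ for $0<p<\infty$;*
- *(ii) $s(q)\ge\sigma(q)$ for $1<q\le2$;*
- *(iii) $s(q)\ge\min\{\kappa(b'),\sigma(q)\}$ for $2\le b<q<\infty$.*

PROOF. Fix $\varepsilon>0$. For each $N$ and each $K=2^jK_0$ with $0\le j\le N$, run (4.1) for $N$ steps from $h_0=\psi$. Use the pairs in the reverse order $(r_N,u_N),\ldots,(r_1,u_1)$. Then $L_n=KR_{N-n}/R_N$, and with $T=L_N=K/R_N$,

$$h_N=\psi*D_{T\gamma_N}F*\cdots*D_{T\gamma_1}F.$$

Hence $\|\psi*D_T\mu\|\le\|h_N\|$ in each of our norms.

For large $k$, let $N$ be maximal with $K_0/R_N\le2^k$. Choose $j\ge0$ so that $T=2^jK_0/R_N$ lies in $[2^k,2^{k+1})$. Then $2^j<2/r_{N+1}=e^{o(N)}$ a.s., so eventually $j\le N$, and $T=e^{N/a+o(N)}$. By (2.4) we obtain the following principle:

$(*)$ If a.s. $\|h_N\|\le e^{o(N)}M^N$, uniformly in $0\le j\le N$, then the corresponding exponent is at least $-a\log M-\alpha$.

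By Markov's inequality and the Borel–Cantelli lemma, (4.2) supplies this hypothesis for $\|\widehat h_N\|_p$ with $M=\|Z\|_p+\varepsilon$. Likewise (4.4) supplies it for $\|h_N\|_q$, $1<q\le2$, with $M=\|w\|_q+\varepsilon$. Letting $\varepsilon\to0$ proves (i) and (ii). It also settles the atomless case, where $Z=0$.

For (iii), let $\delta=1/b-1/q$ and let $A$ be a large constant. Call an index $n<N$ *sparse* if $\|h_n\|_q>N^AL_n^{-\delta}\|h_n\|_b$. There are $O(N^2)$ pairs $(j,n)$. So (4.3), Lemma 3.1 and the Borel–Cantelli lemma show that a.s., for all large $N$ and all these pairs,

$$\|h_n\|_b\le N^A(\|Z\|_{b'}+\varepsilon)^n,$$

$$\|h_{n+1}\|_q\le(\|w\|_q+\varepsilon)\|h_n\|_q\quad\text{if }n\text{ is sparse}.$$

Let $n$ be the last index which is not sparse, or $n=0$ if there is none. No step increases the norm, so

$$\|h_N\|_q\le CN^{2A}(L_n/K)^{-\delta}(\|Z\|_{b'}+\varepsilon)^n(\|w\|_q+\varepsilon)^{N-n-1}.$$

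By the strong law, $L_n/K=e^{n/a+o(N)}$ uniformly in $n\le N$. Thus $(*)$ applies with

$$M=\max\{e^{-\delta/a}(\|Z\|_{b'}+\varepsilon),\ \|w\|_q+\varepsilon\}.$$

Since $\delta-\alpha=-1/b'$, letting $\varepsilon\to0$ gives (iii). ■

*4.3. Upper bounds for the exponents.* We now show that sparseness, or spread in frequency, persists for ever with positive probability if the chain starts at a large $K$.

PROPOSITION 4.2. *Suppose $F$ has an atom.*

- *(i) If $0<p<b\le2p$ and $\kappa(b)>\kappa(p)$, then $d(p)\le\kappa(p)$.*
- *(ii) If $1<b<q\le2$ and $\sigma(b)>\sigma(q)$, then $s(q)\le\sigma(q)$.*
- *(iii) If $2\le b<q<\infty$ and $\kappa(b')>\sigma(q)$, then $s(q)\le\sigma(q)$.*

PROOF. We treat the three cases together, in the following notation.

| Case | $\Vert h\Vert$ | $\Vert h\Vert_*$ | $M$ | $M_*$ | $\delta$ |
|---|---|---|---|---|---|
| (i) | $\Vert\widehat h\Vert_p$ | $\Vert\widehat h\Vert_b$ | $\Vert Z\Vert_p$ | $\Vert Z\Vert_b$ | $1/p-1/b$ |
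| (ii) | $\Vert h\Vert_q$ | $\Vert h\Vert_b$ | $\Vert w\Vert_q$ | $\Vert w\Vert_b$ | $1/b-1/q$ |
| (iii) | $\Vert h\Vert_q$ | $\Vert h\Vert_b$ | $\Vert w\Vert_q$ | $\Vert Z\Vert_{b'}$ | $1/b-1/q$ |

In each case the hypothesis says that $e^{-\delta/a}M_*<M$. We must show that the exponent belonging to $\|\cdot\|$ is at most $-a\log M-\alpha$. Take $\varepsilon\in(0,M)$ so small that

$$\rho=e^{-\delta(1/a-\varepsilon)}\,\frac{M_*+2\varepsilon}{M-\varepsilon}<1.$$

Two norms of $h_0$ matter: $\|h_0\|$, and the norm on the right of the bound for $\|h_n\|_*$ in Lemma 4.1. Call $h_0$ *admissible* if both are within a factor two of their values for $\psi$.

*Step 1: persistence.* We claim that there is a $K$ such that, for every admissible $h_0$,

$$\Pr\{\|h_n\|\ge(M-\varepsilon)^n\|h_0\|\text{ for all }n\}\ge\tfrac12.\tag{4.6}$$

Let $E_n$ be the event that

$$\|h_n\|_*\le A(M_*+2\varepsilon)^n\quad\text{and}\quad L_n\ge A^{-1}Ke^{n(1/a-\varepsilon)}.$$

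By Lemma 4.1, Markov's inequality and the strong law, we can choose $A$ so that $\Pr(\bigcap_nE_n)\ge\frac34$. One value of $A$ serves for all $K\ge K_0$ and all admissible $h_0$.

Let $\tau$ be the first $n$ with $\|h_{n+1}\|<(M-\varepsilon)\|h_n\|$. The event $E_n\cap\{\tau\ge n\}$ is determined by the first $n$ pairs, and on it

$$L_n^{-\delta}\|h_n\|_*/\|h_n\|\le CK^{-\delta}\rho^n.$$

Applying Lemma 3.1 or 3.2 conditionally gives $\Pr(E_n\cap\{\tau=n\})\le C(K^{-\delta}\rho^n)^c$, with constants independent of $K$. For large $K$ the sum over $n$ is at most $\frac14$. This proves (4.6), and we fix such a $K$.

*Step 2: attaching a tail.* Let $\mu_0$ be a copy of $\mu$, independent of the pairs driving the chain. Define

$$\mu_n=D_{r_n}(D_{u_n}F*\mu_{n-1}).$$

Each $\mu_n$ has the same law as $\mu$, and

$$D_{L_n}\mu_n=D_{u_nL_{n-1}}F*D_{L_{n-1}}\mu_{n-1}.\tag{4.7}$$

Let $s$ be any real number below the exponent in question, which is nonrandom by Section 2.2. Then $V_n=\sup_k2^{ks}\|\Delta_k\mu_n\|$ is finite a.s., and its law does not depend on $n$. So $\Pr\{V_n>n\}\to0$, and along a subsequence $\Pr\{V_n>n\mid\mu_0\}\to0$ a.s. Fix a compactly supported realisation of $\mu_0$ for which this holds.

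*Step 3: dividing out the tail.* The entire function $\widehat\mu_0(Kt)$ has finitely many zeros $t_1,\ldots,t_m$ in the support of $\widehat\psi$. Let $\chi$ be smooth, compactly supported and equal to one near zero. Define

$$\widehat h_0(t)=\widehat\psi(t)\Big\{1-\sum_{i=1}^m\chi\Big(\frac{t-t_i}{\eta}\Big)\Big\}.$$

As $\eta\to0$ we have $\widehat h_0\to\widehat\psi$ in $L^\beta$ for every finite $\beta>0$. We also have $h_0\to\psi$ in $L^\beta$ for every $\beta>1$, because the inverse transform of each summand has norm $O(\eta^{1-1/\beta})$.

For small $\eta$, therefore, $h_0$ is admissible and $\widehat h_0$ vanishes near each $t_i$. Then $\widehat h_0(t)/\widehat\mu_0(Kt)$, taken as zero wherever $\widehat h_0$ vanishes, is the transform of a test function $\zeta$. Thus $h_0=\zeta*D_K\mu_0$, and (4.7) gives $h_n=\zeta*D_{L_n}\mu_n$ for every $n$.

Now combine (4.6) with (2.3). Along the subsequence, with conditional probability at least $\frac12-o(1)$,

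$$(M-\varepsilon)^n\|h_0\|\le\|h_n\|\le C_{\zeta,s}\,n\,L_n^{-s-\alpha}.$$

Since $n^{-1}\log L_n\to1/a$, this forces $s\le-a\log(M-\varepsilon)-\alpha$. Let $\varepsilon\to0$. ■

## 5. Identification of the exponents

Convexity fills in the values which the two propositions do not reach directly. We use the following *tangent argument*. Suppose a concave function $G$ agrees with a function $H$ on an open interval with endpoint $x_0$, where $H$ is smooth near $x_0$ and $H'(x_0)=0$. Then $G\le H(x_0)$ everywhere. Indeed, $G$ lies below its tangents at points of the interval, and these converge to the horizontal line at height $H(x_0)$.

PROOF OF THEOREM 2.1. The atomless case is contained in Proposition 4.1, so assume $F$ has an atom. By (E1), (E3) and (E4), the exponents are determined by their values at countably many $p$ and $q$. A single null set therefore suffices.

*Proof of (2.7).* If $p<p_c$, then $\kappa(b)>\kappa(p)$ for $b$ slightly larger than $p$. Part (i) of the two propositions gives $d(p)=\kappa(p)$. By (E4) it follows that $d(p)\ge\kappa(p_c)$ for $p\ge p_c$.

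If $p_c<\infty$, the tangent argument in the variable $1/p$ gives the reverse inequality. If $p_c=\infty$, the reverse inequality holds because the value of a concave function at an endpoint is at most its limit there.

*Proof of (2.8).* By (E2) and (E3), $d(q')\le s(q)\le d(2)$. If $q'\ge p_c$, the two bounds coincide by (2.7).

Suppose $q'<p_c$. If $q=2$, then $s(2)=\kappa(2)=\sigma(2)$, as claimed. If $2<q<\infty$, define $b$ by $b'=\min\{2,p_c\}$. Then $2\le b<q$ and $\kappa(b')=d(2)$. Proposition 4.1(iii) gives $s(q)\ge\min\{d(2),\sigma(q)\}$. When $\sigma(q)\ge d(2)$ this matches the bound $s(q)\le d(2)$. When $\sigma(q)<d(2)$ it is matched by Proposition 4.2(iii). The case $q=\infty$ follows by continuity.

*Proof of (2.9).* By (E2), (E3) and Proposition 4.1(ii), $s(q)$ is at least the right side of (2.9). If $p_c\le2$, then $s(q)\le s(1)\le d(\infty)=d(2)$, which gives equality.

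Let $p_c>2$. Then $d(2)=\sigma(2)$, and (2.8) reads $s(q)=\min\{\sigma(2),\sigma(q)\}$ for all $q\ge2$. Let $q_c$ be the largest maximiser of $\sigma$ on $[1,\infty]$. The function $\sigma$ is nondecreasing up to $q_c$ and strictly decreasing afterwards.

If $q_c>2$, then $s$ is constant on $[2,q_c]$. Concavity gives $s(q)\le\sigma(2)$ for all $q$, which proves (2.9).

If $q_c\le2$, then $s(q)=\sigma(q)$ for all $q>q_c$. For $q\ge2$ this comes from (2.8), and for $q_c<q<2$ from part (ii) of the two propositions, with $b\in(q_c,q)$. It remains to see that $s(q)\le\sigma(q_c)$ for $q\le q_c$. This follows by continuity if $q_c=1$, and by the tangent argument otherwise. ■

## 6. Illustrations

*6.1. The Hölder exponent.* The case $q=\infty$ of the theorem is as follows.

COROLLARY 6.1. *Assume (A), and let $F$ have bounded support and at least one atom. Then*

$$s(\infty)=\begin{cases}\min\{a\log(1/w_1)-1,\ \kappa(\min\{2,p_c\})\}&\text{if }p_c>1,\\ \kappa(p_c)&\text{if }p_c\le1.\end{cases}$$

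*In particular, $\mu$ a.s. has a Hölder continuous density if $a\log(1/w_1)>1$, and a.s. does not otherwise.*

PROOF. Only the sign of $s(\infty)$ needs checking. If $a\log(1/w_1)>1$, then $d(2)\ge\kappa(2)>0$, because $\sum_iw_i^2\le w_1$. Hence $s(\infty)>0$.

Suppose $a\log(1/w_1)\le1$. If $y_1$ is the heaviest atom, then $w_1$ is the long run average of $e^{-ity_1}\varphi(t)$, so $\mathrm{E}Z\ge w_1$. Either $Z=1$ a.s. and $I(1)=0$, or $I(1)<-\log\mathrm{E}Z\le1/a$. In both cases (2.6) gives $p_c>1$, and so $s(\infty)\le0$. ■

*6.2. The random probability of a set.* Let $\theta=P(A)$, with $0<P_0(A)<1$. The atom masses $w_1\ge w_2$ are $P_0(A)$ and $1-P_0(A)$ in decreasing order. Here $Z=|w_1+w_2e^{i\omega}|$, with $\omega$ uniform on $(0,2\pi)$. With $x=w_2/w_1$, put

$$a_1=\frac1{\log(1+x^2)},\qquad a_2=\Big\{\frac{2x^2}{1+x^2}-\log(1+x^2)\Big\}^{-1}.$$

COROLLARY 6.2. *One has $a_1<a_2$, and the conditional law of $P(A)$ given the jumps has*

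$$s(\infty)=\begin{cases}-a\log w_1-1&\text{for }a\le a_1,\\[2pt] \frac12\{-a\log(w_1^2+w_2^2)-1\}&\text{for }a_1\le a\le a_2,\\[2pt] \max_{p>0}\,p^{-1}\{-a\log\mathrm{E}|w_1+w_2e^{i\omega}|^p-1\}&\text{for }a\ge a_2.\end{cases}$$

*For $a>a_2$ the third expression is strictly larger than the second.*

PROOF. The expansion $\log|1+xe^{i\omega}|^2=2\sum_{k\ge1}(-1)^{k-1}k^{-1}x^k\cos k\omega$ gives $I(2)=1/a_2$. The inequality $a_1<a_2$ amounts to $x^2/(1+x^2)<\log(1+x^2)$. By (2.6), $d(2)=\kappa(2)$ for $a\le a_2$, while $d(2)=\max_p\kappa(p)>\kappa(2)$ for $a>a_2$.

For $a\le a_1$ we have $p_c>2$ and $\kappa(2)\ge\sigma(\infty)$, which gives the first line.

Now let $a\ge a_1$ and $0<p\le2$. Parseval's identity for $(1+xe^{i\omega})^{p/2}$ gives

$$\mathrm{E}Z^p\ge w_1^p(1+p^2x^2/4)\ge w_1^p(1+x^2)^{p^2/4}.$$

Thus $\kappa(p)\le-a\log w_1-p/4-1/p\le\sigma(\infty)$. So $d(2)\le\sigma(\infty)$, and (2.8) gives $s(\infty)=d(2)$. ■

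For $P_0(A)=0.8$, Hölder continuity sets in above $a\approx4.48$, and the phases change at $a_1\approx16.5$ and $a_2\approx17.5$.

For $P_0(A)=\frac12$ we have $a_1=1/\log2$, $a_2=1/(1-\log2)$ and

$$\mathrm{E}Z^p=\frac{\Gamma((1+p)/2)}{\sqrt\pi\,\Gamma(1+p/2)}.\tag{6.1}$$

This is the example of the introduction. For $a>1/\log2$, formulae (2.8) and (2.9) show that $s(q)$ is the same for all $1\le q\le\infty$. Since $\log\mathrm{E}Z^p=-p\log2+\pi^2p^2/24+O(p^3)$, the common value is

$$a\log2-\pi\sqrt{a/6}+O(1)\qquad\text{as }a\to\infty.\tag{6.2}$$

*6.3. Random Bernoulli convolutions.* Let $\lambda_1,\lambda_2,\ldots$ be i.i.d. in $(0,1)$, and let the $Y_j$ be fair coins with values 0 and 1. Consider the law $\nu$ of $\sum_jY_j\lambda_1\cdots\lambda_j$ given the $\lambda_j$. Up to dilation by $\lambda_1$, this is (2.1) with $r_j=\lambda_{j+1}$ and $u_j=1/r_j$.

COROLLARY 6.3. *Suppose $1/\lambda_1$ has a bounded density and $\lambda_g=\exp\mathrm{E}\log\lambda_1>0$. Then Theorem 2.1 holds for $\nu$, with $a=1/\log(1/\lambda_g)$, $w=(\frac12,\frac12)$ and the moments (6.1). In particular, the exact Fourier decay exponent of $\nu$ is*

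$$\max_{p>0}\ \frac1p\Big(\frac{\log\mathrm{E}Z^p}{\log\lambda_g}-1\Big).$$

*For $0<p<\infty$, almost surely $\widehat\nu\in L^p$ if $\lambda_g>\mathrm{E}Z^p$, and almost surely $\widehat\nu\notin L^p$ if $\lambda_g<\mathrm{E}Z^p$.*

PROOF. Assumption (A) holds, so only the last sentence needs an argument. If $\lambda_g>\mathrm{E}Z^p$, then $d(p)\ge\kappa(p)>0$. If $\lambda_g<\mathrm{E}Z^p$, then $\kappa(b)<0$ for all $b\le p$, so $d(p)<0$. ■

Baker, Koivusalo, Troscheit and Zhang (2025) asked whether their constant $2/\pi$ is optimal. Since $\mathrm{E}Z=2/\pi$, it cannot be lowered for integrability of $\widehat\nu$. For continuity of the density it can be lowered to $\frac12$, by Corollary 6.1.

Taking $\lambda_j$ to be Beta$(a,1)$ gives the scale invariant Poisson process. For every $a>1/\log2$ its set of subset sums supports a continuous density, and hence contains an interval. Peres, Simon and Solomyak (2006) ask about this after their Proposition 1.2.

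## 7. Concluding remarks

*7.1. Cancellation of the heaviest atom.* The event that $Y_1,\ldots,Y_n$ all equal the heaviest atom puts mass $w_1^n$ on an interval of length about $e^{-n/a}$. One might expect this always to restrict the Hölder exponent to $a\log(1/w_1)-1$, but it does not. Let $F$ be the law of the sum of two fair coins, so that $w_1=\frac12$. Then $Z$ is the square of the variable in (6.1), and the function $\kappa(p)$ of a single coin is replaced by $2\kappa(2p)$. For large $a$ the Hölder exponent is twice (6.2), which exceeds $a\log2-1$. The distinction between the two cases in (2.8) is therefore needed.

*7.2. What is not covered.* Theorem 2.1 gives critical indices. It does not decide membership of a function space exactly at such an index, for example whether $\widehat\nu\in L^1$ when $\lambda_g=2/\pi$. Unbounded and vector valued functions $g$ are not treated. The proof also uses a fresh random variable at every scale, so it does not apply to Bernoulli convolutions with one fixed ratio $\lambda$. It would be interesting to know whether the exponents of Corollary 6.3, with $\lambda_g=\lambda$, are correct there for almost every $\lambda$.
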